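\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\Ridge}{\mathrm{Ridge}}
\newcommand{\Cyl}{\mathcal{C}}
\newcommand{\tol}{\varepsilon_{\mathrm{tol}}}
\newcommand{\bx}{\mathbf{x}}

\title{Ridge estimation algorithms with exact recovery\\ and with the data as starting points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The algorithms of Qiao and Polonik extract a $k$-dimensional ridge of a kernel density estimator on $\R^d$ by ascending a ridgeness function. Their limit points were known to fill the ridge when $k=1$, and for larger $k$ only up to a fractional power of the step size. We prove the conjectured exact recovery for every $k$. It holds for step sizes up to a sharp threshold, for densities with three derivatives, and for bandwidths $h\to0$ with $nh^{d+6}/\log n\to\infty$. We also analyze the algorithms as they are run in practice, started at the data and stopped after $O(\log n)$ steps. With five derivatives and a suitable bandwidth, the output is within Hausdorff distance $O((\log n/n)^{1/k})$ of the estimated ridge. No set of $n$ points does better, apart from the logarithm.
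\end{abstract}

\section{Introduction}\label{intro}

A point cloud often concentrates around curves or surfaces, as galaxies do around the filaments and walls of the cosmic web. Density ridges describe such structures. A point belongs to a $k$-dimensional ridge if the density has a local maximum there within the $d-k$ directions of strongest concavity \citep{eberly}. The usual estimator is the ridge of a kernel density estimator (KDE), whose statistical behavior is studied in \citet{genovese} and \citet{chen}.

This estimator is defined implicitly, and it has to be computed by an iterative method. The best known one is subspace constrained mean shift (SCMS), due to \citet{ozertem}; see \citet{zhang} for its linear convergence. \citet{qp} showed that SCMS can miss parts of the ridge, and they introduced two algorithms that ascend a ridgeness function instead. Their main convergence theorem (Section 3.2.2 of their paper) concerns the limit points of all sequences started on the boundary of a neighborhood of the ridge. It assumes that the density has six derivatives, that the bandwidth satisfies $nh^{d+12}/\log n\to\infty$, and that the step size $a$ is small. The Hausdorff distance between the limit points and the ridge of the KDE is then at most
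\begin{equation}\label{old}
Ca^{1-\sigma_0-\mu}\quad\text{(Algorithm 1)},\qquad C(a^{1-\sigma_0-\mu}+\tau^2)\quad\text{(Algorithm 2)},
\end{equation}
where $\sigma_0\in(0,1)$, $\mu>0$ is arbitrarily small, and $\tau$ is a smoothing parameter. For $k=1$ they showed that the discretization causes no error at all, and they conjectured the same for $k\ge2$ (Section 4.4 of their paper). They also left open the analysis with the data as starting points, and the relation between the stopping tolerance and the threshold used to discard spurious outputs.

The closest later work is \citet{qiao26}, which identifies the target of SCMS as a different set, the stable ridge. It proves that SCMS with a constant step size converges linearly and maps the boundary of a neighborhood onto the whole stable ridge, for every $k$. The assumptions there include four derivatives, $nh^{d+8}/\log n\to\infty$, and a step size small enough to make the update a local diffeomorphism. That surjectivity result also uses a continuum of starting points.

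We return to the classical ridge and to the two ridgeness algorithms. Theorem~\ref{exact} removes the term $a^{1-\sigma_0-\mu}$ from \eqref{old} for every $k$, and its population version, Theorem~\ref{population}, proves the conjecture. Theorem~\ref{exact} needs three derivatives and $nh^{d+6}/\log n\to\infty$. In particular it covers $h\asymp(\log n/n)^{1/(d+8)}$, the bandwidth that balances bias and stochastic error, which both earlier bandwidth conditions exclude. The step size may be anything below an explicit threshold, and this threshold is sharp.

Theorem~\ref{data} deals with the finite output produced from the data. The data have gaps of order $(\log n/n)^{1/d}$. If they were moved to the ridge by a fixed regular map, the gaps would shrink to the order $(\log n/n)^{1/k}$ of an independent sample on a $k$-dimensional manifold \citep{reznikov}. The map, however, is built from the same data. One observation changes the Hessian of the KDE by an amount of order $1/(nh^{d+2})$, which for $k=1$ far exceeds the gaps in question. We obtain the order $(\log n/n)^{1/k}$ nevertheless, without splitting the sample. To our knowledge, no such result was available for a ridge finding algorithm.

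Section~\ref{extraction} recalls the algorithms, and Section~\ref{main} states the main results. The deterministic theory behind them is presented in Section~\ref{framework}, and Section~\ref{discussion} lists what remains open. Appendix~\ref{sharp} treats sharpness, and Appendix~\ref{proofs} contains the proofs.

\section{Extraction of ridges}\label{extraction}

\subsection{Definition and notation}

Fix a compact set $D\subset\R^d$, for instance $[0,1]^d$, and an integer $1\le k\le d-1$. Put $m=d-k$. We write $\|\cdot\|$ for Euclidean and operator norms, $d(x,S)$ for the distance from $x$ to a set $S$, and $d_H$ for the Hausdorff distance.

For a twice differentiable function $g$, let $\lambda_1^g(x)\ge\dots\ge\lambda_d^g(x)$ be the eigenvalues of $\nabla^2g(x)$. Let $\Pi^g(x)$ be the orthogonal projection onto the span of the last $m$ eigenvectors, with ties broken in any way, and let $\xi^g=\Pi^g\nabla g$.

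\begin{definition}
The ridge of $g$ is $\Ridge(g)=\{x\in D:\xi^g(x)=0,\ \lambda^g_{k+1}(x)<0\}$.
\end{definition}

Given independent observations $X_1,\dots,X_n$ with density $f$, the KDE is
\[
\wh f(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big).
\]
We abbreviate $R=\Ridge(f)$ and $\wh R=\Ridge(\wh f\,)$.

\subsection{Algorithms}

The ridgeness function of $g$, and its smoothed version with kernel $L$ and parameter $\tau\ge0$, are
\[
\eta^g=-\tfrac12\|\xi^g\|^2,\qquad \eta^g_\tau(x)=\int L(t)\,\eta^g(x+\tau t)\,dt .
\]
Thus $\eta_0^g=\eta^g$. For a step size $a>0$, define
\[
v^g=\xi^{\eta^g_\tau},\qquad G^g(x)=x+a\,v^g(x),\qquad \Phi^g(x)=\lim_{\ell\to\infty}(G^g)^\ell(x),
\]
whenever the limit exists. The dependence on $a$ and $\tau$ is suppressed. Let
\[
S^g_{\epsilon,\tau}=\{x\in D:\eta^g_\tau(x)\ge-\epsilon,\ \lambda^g_{k+1}(x)<0\}.
\]
A hat indicates $g=\wh f$, as in $\wh\xi$, $\wh\eta_\tau$, $\wh G$, $\wh\Phi$ and $\wh S_{\epsilon,\tau}$. Both algorithms of \citet{qp} iterate
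\[
x_{\ell+1}=\wh G(x_\ell).
\]
\textbf{Algorithm 1} is the case $\tau=0$, and \textbf{Algorithm 2} is the case $\tau>0$. The set of limit points in \eqref{old} is $\wh\Phi(\partial\wh S_{\epsilon,\tau})$.

\subsection{Practical implementation}\label{practical}

We use the stopping rule and the post-processing of \citet{qp}, together with a cap on the number of steps.

\medskip
\noindent\textbf{Input:} the data, $h$, $a$, $\tau$, a tolerance $\tol>0$, a threshold $\epsilon>0$, and an integer $\ell_{\max}$.

\smallskip
\noindent\textbf{Update:} From each $x_0=X_i\in D$, iterate $\wh G$ until $\|x_\ell-x_{\ell-1}\|\le\tol$ for the first time. Discard the sequence if it leaves $D$ or has not stopped after $\ell_{\max}$ steps.

\smallskip
\noindent\textbf{Output:} the set $\mathcal O_n$ of those final points that belong to $\wh S_{\epsilon,\tau}$.

\section{Main results}\label{main}

\subsection{Assumptions and first consequences}

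Let $s\in\{3,4,5\}$.
\begin{description}
\item[(A1)$_s$] The density $f$ and its partial derivatives up to order $s$ are bounded and continuous on $\R^d$.
\item[(A2)] On $D$ we have $\lambda_k^f>\lambda_{k+1}^f$, and $\lambda^f_{k+1}\ne0$ wherever $\xi^f=0$. The ridge $R$ is nonempty and lies in the interior of $D$.
\item[(A3)] The Jacobian $\nabla\xi^f(p)$ has rank $m$ for every $p\in R$.
\item[(K)] $K$ is an even probability density with finite second moment. Its partial derivatives of orders $0$ to $6$ are bounded and continuous, and those of order at most $5$ are integrable.
\item[(K$'$)] There are $c,C>0$ such that $|\partial^\alpha K(t)|\le Ce^{-c\|t\|}$ for all $t$ and $|\alpha|\le5$.
\item[(L)] $L$ is an even, continuously differentiable probability density supported in the unit ball.
\end{description}

\noindent\emph{Discussion of the assumptions.} (A2) and (A3) are the geometric assumptions of \citet{qp}. In (K), integrability of the derivatives takes the place of their VC condition. (K$'$) is used only when the data are the starting points. The Gaussian kernel and all smooth even densities with compact support satisfy (K) and (K$'$). Any bounded support of $L$ can be reduced to the unit ball by rescaling $\tau$.

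The step size is governed by the constant
\[
\Lambda=\max_{p\in R}\|\nabla\xi^f(p)\|^2 .
\]
The following elementary facts are versions of lemmas in \citet{qp} for a density with three derivatives.

\begin{lemma}\label{geometry}
Assume (A1)$_3$, (A2) and (A3). Then $R$ is a compact $k$-dimensional $C^1$ manifold, and there are $\lambda_*,\beta,C>0$ with the following properties. For $p\in R$, the matrices $\nabla\xi^f(p)$ and $\Pi^f(p)$ have the same range, and the nonzero eigenvalues of $\nabla\xi^f(p)^\top\nabla\xi^f(p)$ lie in $[\lambda_*,\Lambda]$. Moreover, $d(x,R)\le C\|\xi^f(x)\|$ for all $x\in D$ with $\lambda_{k+1}^f(x)\le\beta$.
\end{lemma}

\subsection{Convergence results}

For $j=4,5$, the derivatives of $\wh f$ of order $j$ are bounded with high probability by a multiple of
\[
b_j=1+h^{s-j}+\Big(\frac{\log n}{nh^{d+2j}}\Big)^{1/2}.
\]
These bounds may diverge, so we work in neighborhoods of the ridge whose widths may shrink. The two relevant widths, and the statistical error, are
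\[
r_n=b_4^{-1},\qquad r_n^*=\min\{r_n,\,b_5^{-1/2}\},\qquad
\delta_n=h^{\min(s-2,\,2)}+\Big(\frac{\log n}{nh^{d+4}}\Big)^{1/2}.
\]

\subsubsection{Exact recovery}

\begin{theorem}\label{exact}
Assume (A1)$_s$ for some $s\in\{3,4,5\}$, (A2), (A3), (K), (L), $h\to0$ and $nh^{d+6}/\log n\to\infty$. Fix $0<\bar a<2/\Lambda$ and $B>0$. There are $c,C>0$ such that, for large $n$ and with probability at least $1-n^{-B}$, the following holds simultaneously for all $a\in(0,\bar a]$, $\tau\ge0$ and $\epsilon$ with $C\tau^2\le\epsilon\le cr_n^2$.
\begin{enumerate}[(i)]
\item The set $\wh R_\tau=\Ridge(\wh\eta_\tau)\cap\wh S_{\epsilon,\tau}$ does not depend on $\epsilon$. It satisfies
\[
\wh R_0=\wh R,\qquad d_H(\wh R_\tau,\wh R)\le C\tau^2/r_n,\qquad d_H(\wh R,R)\le C\delta_n .
\]
\item For $x\in\wh S_{\epsilon,\tau}$, the iterates stay in $D$ and converge to a point $\wh\Phi(x)\in\wh R_\tau$, with
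\[
\|\wh G^\ell(x)-\wh\Phi(x)\|\le C(1-ca)^\ell\sqrt\epsilon,\qquad \ell\ge0 .
\]
\item Every set $S$ with $\wh R_\tau\subset S\subset\wh S_{\epsilon,\tau}$ satisfies $\wh\Phi(\partial S)=\wh R_\tau$. In particular, for Algorithm 1,
\[
\wh\Phi(\partial\wh S_{\epsilon,0})=\Ridge(\wh f\,).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
If $s\ge4$ and $nh^{d+8}/\log n$ is bounded away from zero, then $r_n\asymp1$. This includes the setting of \eqref{old}. Then $\epsilon$ can be a small constant, and the two bounds in \eqref{old} become $0$ and $C\tau^2$. Appendix~\ref{sharp} shows that neither the threshold $2/\Lambda$ nor the order $\tau^2$ can be improved, even at the population level. The plug-in rate $\delta_n$ is the familiar one \citep{genovese,qp} and is included for later use.
\end{remark}

\subsubsection{The data as starting points}

\begin{theorem}\label{data}
Assume (A1)$_s$ for some $s\in\{4,5\}$, (A2), (A3), (K), (K$'$), (L), $h(\log n)^4\to0$ and $nh^{d+6}/(\log n)^9\to\infty$. Let $\tau=\tau_n\in[0,h]$ be nonrandom. Fix $a\in(0,2/\Lambda)$ and $B>0$, and put
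\[
\rho_n=\Big(\frac{\log n}{n\,(r_n^*)^{d-k}}\Big)^{1/k}.
\]
There are $c,C>0$ such that, for large $n$ and with probability at least $1-n^{-B}$, the following holds. Whenever
\begin{equation}\label{window}
C(\tau+\tol)^2\le\epsilon\le cr_n^2\qquad\text{and}\qquad \ell_{\max}\ge C\log(1/\tol),
\end{equation}
the output of the procedure in Section~\ref{practical} satisfies
\[
d_H(\mathcal O_n,\wh R)\le C\big(\rho_n+\tol+\tau^2/r_n\big).
\]
Furthermore, $\mathcal O_n$ is the same for all $\epsilon$ in the range \eqref{window}.
\end{theorem}

The last assertion relates the threshold to the tolerance. Among the final points that satisfy the eigenvalue condition, there is a gap between the ridgeness values of the points near the ridge and those of the spurious points. \citet{qp} observed such a gap numerically.

\begin{corollary}\label{rates}
In the setting of Theorem~\ref{data}, take $\tol=1/n$, so that \eqref{window} allows $\ell_{\max}=O(\log n)$. For large $n$, the following bounds hold with probability at least $1-n^{-B}$.
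\begin{enumerate}[(i)]
\item If $s=5$, $nh^{d+10}/\log n$ is bounded away from zero and $\tau^2\le n^{-1/k}$, then
\[
c\,n^{-1/k}\le d_H(\mathcal O_n,\wh R)\le C(\log n/n)^{1/k}.
\]
The lower bound holds for every nonempty set of at most $n$ points in place of $\mathcal O_n$.
\item If $s=4$, $h\asymp(\log n/n)^{1/(d+8)}$ and $3k\le d+16$, then
\[
d_H(\mathcal O_n,R)\le C(\log n/n)^{2/(d+8)} .
\]
\end{enumerate}
\end{corollary}

The dimension condition in (ii) holds for every $d$ when $k\le8$. In these cases the computed point set attains the rate known for the ideal plug-in estimator.

\section{The mathematical framework for the discrete algorithms}\label{framework}

The bounds \eqref{old} come from comparing the iteration with a flow. We study the iteration directly. The update need not be injective for the step sizes that we allow, and in general it is only continuous when the underlying function has four derivatives.

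\subsection{Background on fixed points}

For $k=1$, \citet{qp} combine continuity of the limit map with a connectedness argument on the ridge curve. For general $k$ we use the following theorem of \citet{browder}; see \citet{solan} for a short proof.

\begin{theorem}[Browder]\label{browderthm}
Let $\mathcal B\subset\R^k$ be a closed ball and let $F:[0,1]\times\mathcal B\to\mathcal B$ be continuous. Then $\{(t,u):F(t,u)=u\}$ has a connected subset that meets both $\{0\}\times\mathcal B$ and $\{1\}\times\mathcal B$.
\end{theorem}

\subsection{Local theory for ridge extraction}\label{localsec}

Fix $0<\lambda_*\le\Lambda$ and $0<\bar a<2/\Lambda$. A \emph{frame} consists of a point $p$ and a $d\times d$ matrix $J_0$ of rank $m$ such that the nonzero eigenvalues of $A=J_0^\top J_0$ lie in $[\lambda_*,\Lambda]$. Let $T=\ker A$ and $N=T^\perp$. Let $P$, $Q$ and $\Pi_0$ be the orthogonal projections onto $T$, $N$ and the range of $J_0$, respectively. Define the cylinders
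\[
\Cyl_p(t)=\{x:\|P(x-p)\|\le t,\ \|Q(x-p)\|\le t\}.
\]
When one frame is under discussion, we take $p$ as the origin and write $\Cyl(t)$.

\begin{definition}
A function $g$ is \emph{$(\theta,r)$-regular} in the frame if it is $C^4$ with $\lambda^g_k>\lambda^g_{k+1}$ near $\Cyl(5r)$, if $\|\xi^g(p)\|\le\theta r$, and if on $\Cyl(5r)$
\[
\|\Pi^g-\Pi_0\|\le\theta,\qquad \|\nabla\xi^g-J_0\|\le\theta,\qquad \|\nabla^2\xi^g\|\le\theta/r .
\]
It is \emph{strongly $(\theta,r)$-regular} if in addition it is $C^5$ and $\|\nabla^3\xi^g\|\le\theta/r^2$ there.
\end{definition}

In the next two results, $g$ is $(\theta,r)$-regular with $\theta\le\theta_0$, and $0\le\tau\le r$ and $0<a\le\bar a$. The small constant $\theta_0$, the constants $C$, and the constants implied by $O(\cdot)$ depend only on $d,\lambda_*,\Lambda,\bar a$ and $L$. We drop the superscript $g$ from $\xi,\eta,v,G,\Phi$ and write
\[
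w=\nabla\eta_\tau,\qquad \Pi=\Pi^{\eta_\tau},\qquad Z=\{x\in\Cyl(4r):v(x)=0\},
\]
so that $v=\Pi w$.

\begin{lemma}\label{field}
The following statements hold for $x\in\Cyl(4r)$ and $z\in Z$.
\begin{enumerate}[(a)]
\item $v$ is continuous, $\nabla w=-A+O(\theta)$, $\Pi=Q+O(\theta)$, and $v(x)=-Ax+O(\theta r)$. In particular, $\lambda_{k+1}^{\eta_\tau}<0$.
\item $\|\xi\|\le C(\|v\|+\tau^2/r)$ and $\|v\|\le\|w\|\le C(\|\xi\|+\tau^2/r)$.
\item $v(x)=-A(x-z)+O(\theta\|x-z\|)$.
\item If $g$ is strongly regular, then $v$ is $C^1$, $\nabla v=-A+O(\theta)$, and $\|\nabla v(x)-\nabla v(z)\|\le C\theta\|x-z\|/r$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{local}
Let $c_0=\frac12\min\{\lambda_*,\,2/\bar a-\Lambda\}$.
\begin{enumerate}[(i)]
\item $Z=\{u+\phi_\tau(u):u\in T,\ \|u\|\le4r\}$, where $\phi_\tau$ takes values in $N$, is $C\theta$-Lipschitz, and satisfies $\|\phi_\tau\|\le C\theta r$ and $\|\phi_\tau-\phi_0\|\le C\tau^2/r$. The residual $e(x)=Qx-\phi_\tau(Px)$ satisfies $C^{-1}\|e\|\le\|v\|\le C\|e\|$ on $\Cyl(4r)$.
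\item For $x\in\Cyl(3r)$, the iterates $x_\ell=G^\ell(x)$ stay in $\Cyl(4r)$ and converge to $\Phi(x)\in Z$. The map $\Phi$ is continuous, and
\begin{align}
\|e(x_{\ell+1})\|&\le(1-c_0a)\|e(x_\ell)\|, & \|x_\ell-\Phi(x)\|&\le C\|e(x_\ell)\|,\label{contract}\\
\|P(x_\ell-x)\|&\le C\theta\|e(x)\|, & \|Qx_\ell\|&\le(1-c_0a)^\ell\|Qx\|+C\theta r.\label{drift}
\end{align}
\item For each $z\in Z\cap\Cyl(2r)$, there is a connected set $\Gamma\subset\Cyl(3r)$ on which $\Phi=z$, and which contains both $z$ and a point with $\|e\|=r$.
\item If $g$ is strongly regular, then for $x,x'\in\Cyl(3r)$,
\[
P\Phi(x)-P\Phi(x')=P(x-x')+O(\theta\|x-x'\|).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Part (iii) is the source of exact recovery. The threshold $2/\Lambda$ is the analogue of the classical step size bound for gradient descent. Parts (ii) and (iv) belong to the circle of ideas around attracting manifolds of fixed points \citep{hirsch,falconer}; see also \citet{qiao26} for the limit map of the SCMS flow. We prove them because we need low smoothness and constants that are uniform in $a$, $\tau$ and $r$.
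\end{remark}

\subsection{The population algorithm}

Part (i) of the next theorem is the conjecture of \citet{qp}, with four derivatives in place of six. Part (ii) needs no global assumption. It therefore applies to the regular part of a ridge with boundary or intersections, a case excluded from their exact recovery result even for $k=1$.

\begin{theorem}\label{population}
Assume (A1)$_4$, and let $\tau=0$.
\begin{enumerate}[(i)]
\item Assume (A2) and (A3), and let $0<\bar a<2/\Lambda$. There are $\epsilon_0,c,C>0$ such that, for $0<a\le\bar a$ and $0\le\epsilon\le\epsilon_0$, we have $\Phi^f(\partial S^f_{\epsilon,0})=R$ and
\begin{equation}\label{poprate}
\|(G^f)^\ell(x)-\Phi^f(x)\|\le C(1-ca)^\ell\sqrt\epsilon,\qquad \Phi^f(x)\in R,\qquad x\in S^f_{\epsilon,0},\ \ell\ge0.
\end{equation}
\item Let $p\in R$ be an interior point of $D$ at which $\lambda^f_k>\lambda^f_{k+1}$ and $\nabla\xi^f$ has rank $m$. Let $0<\bar a<2/\|\nabla\xi^f(p)\|^2$. There are a neighborhood $U$ of $p$ and $\epsilon_0>0$ such that, for $0<a\le\bar a$ and $0\le\epsilon\le\epsilon_0$, each point of $R\cap U$ is the limit of a sequence started on $\partial S^f_{\epsilon,0}$.
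\end{enumerate}
\end{theorem}

\section{Discussion}\label{discussion}

The bounds \eqref{old} suggest that accuracy requires a small step size. Theorem~\ref{exact} shows that the recovered set is the same for all admissible step sizes. The step size can therefore be chosen for speed.

Three questions are not settled here. The bounds in Corollary~\ref{rates}(i) differ by a logarithmic factor. When $r_n^*\to0$, the proof of Theorem~\ref{data} uses only starting points at distance of order $r_n^*$ from the ridge, and we do not know whether the resulting loss in $\rho_n$ is real. Finally, nothing is claimed about the behavior of the algorithms at singular points of the ridge.

\appendix

\section{Sharpness of the step size threshold and of the smoothing error}\label{sharp}

\textbf{The bound \eqref{poprate} fails for every $f$ when $a\ge2/\Lambda$.} Let $f$ satisfy the assumptions of Theorem~\ref{population}(i). Choose $p\in R$ and a unit eigenvector $\nu$ of $A=\nabla\xi^f(p)^\top\nabla\xi^f(p)$ with eigenvalue $\Lambda$. We have $\nabla\eta^f(p)=0$ and $\nabla^2\eta^f(p)=-A$, and $\Pi^{\eta^f}$ is continuous at $p$. Hence $G^f$ is differentiable at its fixed point $p$, with derivative $I-aA$. For each $\ell$ it follows that
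\[
\lim_{t\to0}\frac{\|\xi^f((G^f)^\ell(p+t\nu))\|}{\|\xi^f(p+t\nu)\|}=|1-a\Lambda|^\ell\ge1 .
\]
A geometric bound as in \eqref{poprate}, applied with $\epsilon=-\eta^f(p+t\nu)$, would make these limits tend to zero as $\ell\to\infty$.

\medskip\noindent
\textbf{Example: no ridge point is recovered.} Let $\mathcal M$ be a compact smooth $k$-dimensional submanifold without boundary. Take $\delta>0$ so small that the nearest point projection $\pi$ is well defined and smooth within distance $3\delta$ of $\mathcal M$. Let $D=\{x:d(x,\mathcal M)\le\delta\}$, and let $f$ be a smooth compactly supported density equal to $\kappa\{1-d(x,\mathcal M)^2/2\}$ near $D$, where $\kappa>0$.

The function $d(x,\mathcal M)^2/2$ has gradient $x-\pi(x)$. Its Hessian is the identity on the normal space at $\pi(x)$, and is $O(\delta)$ on the tangent space. For small $\delta$, (A2) and (A3) therefore hold with $R=\mathcal M$ and $\Lambda=\kappa^2$. For $\tau=0$ we obtain
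\[
\xi^f(x)=-\kappa(x-\pi(x)),\quad \eta^f(x)=-\tfrac12\Lambda\,d(x,\mathcal M)^2,\quad G^f(x)=\pi(x)+(1-a\Lambda)(x-\pi(x)).
\]
If $a\Lambda=2$, every sequence started in $D\setminus\mathcal M$ has period two. If $2<a\Lambda\le3$, every such sequence leaves $D$ and is discarded.

\medskip\noindent
\textbf{Example: the order $\tau^2$ is attained.} In the same example, let $\mathcal M$ be the unit sphere of $\R^d$. Let $L$ be spherically symmetric, with variance $\mu_2$ in each coordinate. Then $\eta^f_\tau$ is radial and equals $\eta^f+\frac12\mu_2\tau^2\Delta\eta^f+O(\tau^4)$ in $C^1$. Its radial derivative at radius $t$ is
\[
-\Lambda\Big(t-1+\frac{\mu_2(d-1)\tau^2}{2t^2}\Big)+O(\tau^4).
\]
By Theorem~\ref{local}(i), the fixed points near $\mathcal M$ thus form a sphere of radius $1-\frac12\mu_2(d-1)\tau^2+O(\tau^4)$.

\section{Proofs}\label{proofs}

The projection onto the last $m$ eigenvectors is a smooth function of a symmetric matrix wherever its $k$th and $(k+1)$st eigenvalues differ \citep{kato}. Its derivatives are bounded on bounded sets of matrices on which this gap is bounded below. We use this without further mention. The proofs of Lemma~\ref{field} and Theorem~\ref{local} come near the end and use none of the proofs before them.

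\begin{proof}[\bf Proof of Lemma~\ref{geometry}]
The zeros of $\xi^f$ in $D$ form a compact set, on which $|\lambda^f_{k+1}|>\beta$ for some $\beta>0$. Thus $R$ is the zero set of $\xi^f$ in the compact set $D_\beta=\{x\in D:\lambda^f_{k+1}(x)\le\beta\}$.

Differentiating $\xi^f=\Pi^f\xi^f$ at $p\in R$ gives $\nabla\xi^f(p)=\Pi^f(p)\nabla\xi^f(p)$. By (A3) the two ranges agree, and $\lambda_*$ exists by compactness. Near $p$, the zeros of $\xi^f$ are those of $\Pi^f(p)\xi^f$, which is a submersion into the range of $\Pi^f(p)$. So $R$ is a $C^1$ manifold with tangent space $\ker\nabla\xi^f(p)$.

If $x$ is close to $R$ and $p$ is a nearest point of $R$, then $x-p$ is orthogonal to this kernel. Uniform continuity of $\nabla\xi^f$ gives $\|\xi^f(x)\|\ge\frac12\sqrt{\lambda_*}\,\|x-p\|$. On the rest of $D_\beta$, $\|\xi^f\|$ is bounded away from zero.
\end{proof}

\noindent\textbf{Preparations for Theorems~\ref{exact} and~\ref{data}.}
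Let $D'$ be a compact neighborhood of $D$ on which $\lambda^f_k>\lambda^f_{k+1}$. Let $|g|_j$ be the largest supremum norm on $D'$ of a partial derivative of $g$ of order at most $j$. At each $p\in R$ we use the frame $(p,\nabla\xi^f(p))$. Throughout, $n$ is large. The bandwidth conditions give $hb_4\le2$ and $h^2b_5\le2$, so that
\begin{equation}\label{scales}
h/2\le r_n^*\le r_n\le1 .
\end{equation}

\begin{fact}\label{kde}
There are $C_0>0$ and a sequence $\omega_n\to0$ with $\omega_n\ge h$ such that the event
\[
E_n=\Big\{|\wh f-f|_2\le\min(C_0\delta_n,\omega_nh),\quad |\wh f-f|_3\le\omega_n,\quad |\wh f|_j\le C_0b_j\ \ (j=4,5)\Big\}
\]
has probability at least $1-n^{-B-2}$.
\end{fact}

\begin{proof}
Let $|\alpha|=j\le5$. Then $\partial^\alpha\wh f(x)$ is an average of independent variables that are bounded by $Ch^{-d-j}$ and have variance at most $Ch^{-d-2j}$. It is Lipschitz in $x$ with constant $Ch^{-d-6}\le n$. Bernstein's inequality on a grid of mesh $n^{-2}$ gives, with the required probability and for all such $\alpha$,
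\[
\sup_{D'}|\partial^\alpha\wh f-\EE\,\partial^\alpha\wh f|\le C\Big(\frac{\log n}{nh^{d+2j}}\Big)^{1/2}=o(h^{3-j}).
\]
For $j\le s$ we have $\EE\,\partial^\alpha\wh f(x)=\int K(t)\,\partial^\alpha f(x+ht)\,dt$. By dominated convergence, the bias is $o(1)$ uniformly on $D'$. For $j\le2$, the linear Taylor term integrates to zero, so the bias is $o(h)$, and it is $O(h^2)$ if $s\ge4$. For $j>s$, placing $s$ derivatives on $f$ and the others on $K$ gives $|\EE\,\partial^\alpha\wh f|\le Ch^{s-j}$.
\end{proof}

Let $\mathcal G_n$ be the class of $C^5$ functions $g$ with
\[
|g-f|_2\le2\omega_nh,\qquad |g-f|_3\le2\omega_n,\qquad |g|_j\le2C_0b_j\quad(j=4,5).
\]

\begin{fact}\label{regular}
For each $\theta\in(0,\theta_0]$ there is $c_1>0$ such that the following holds for large $n$, all $g\in\mathcal G_n$ and all $p\in R$. The function $g$ is $(\theta,c_1r_n)$-regular and strongly $(\theta,c_1r_n^*)$-regular in the frame at $p$. Also, $\Cyl_p(5c_1)\subset D$, and $\lambda^g_{k+1}<0$ on this cylinder. For $x\in D$ and $0\le\tau\le c_1$,
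\begin{align}
\Big|\sqrt{-2\eta^g_\tau(x)}-\|\xi^g(x)\|\Big|&\le C\tau,\label{level}\\
d(x,R)&\le C\big(\|\xi^g(x)\|+|g-f|_2\big)\qquad\text{if }\lambda^g_{k+1}(x)<0.\label{errorbound}
\end{align}
\end{fact}

\begin{proof}
On $D'$, $\xi^g$ is a smooth function of $(\nabla g,\nabla^2g)$, and $|g|_3\le C$. The chain rule gives
\[
\|\xi^g-\xi^f\|+\|\Pi^g-\Pi^f\|\le C|g-f|_2,\qquad \|\nabla\xi^g-\nabla\xi^f\|\le C\omega_n,
\]
as well as $\|\nabla^2\xi^g\|\le Cb_4$ and $\|\nabla^3\xi^g\|\le Cb_5$. For the last bound, note that each term of $\nabla^3\xi^g$ contains at most one derivative of $g$ of order above three. Also, $\|\xi^g(p)\|=o(h)=o(r_n^*)$ by \eqref{scales}, and $\Pi_0=\Pi^f(p)$ by Lemma~\ref{geometry}. Since $\Pi^f$, $\nabla\xi^f$ and $\lambda^f_{k+1}$ are uniformly continuous, the assertions about the cylinders hold when $c_1$ is small.

Inequality \eqref{level} follows from Minkowski's inequality in $L^2(L(t)\,dt)$, because $\nabla\xi^g$ is bounded on $D'$. If $\lambda^g_{k+1}(x)<0$, then $\lambda^f_{k+1}(x)\le\beta$, and Lemma~\ref{geometry} gives \eqref{errorbound}.
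\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{exact}]
Work on $E_n$, fix $\theta\le\theta_0$, and put $r=c_1r_n$. With $C\ge1$ and $c$ small in the statement, we have $\tau\le\sqrt\epsilon\le r$. By Fact~\ref{regular}, Section~\ref{localsec} applies to $\wh f$ at every $p\in R$. Let $\mathcal Z_\tau$ be the set of zeros of $\wh v$ in $\bigcup_{p\in R}\Cyl_p(4r)$.

For $z\in\mathcal Z_\tau$, Lemma~\ref{field}(b) gives $\|\wh\xi(z)\|\le C\tau$. By \eqref{level}, $\mathcal Z_\tau\subset\wh S_{\epsilon,\tau}$ once $\epsilon$ is at least a large multiple of $\tau^2$.

Conversely, let $x\in\wh S_{\epsilon,\tau}$. Then $\|\wh\xi(x)\|\le C\sqrt\epsilon$ by \eqref{level}. Use \eqref{errorbound}, Lemma~\ref{field}(b) and Theorem~\ref{local}(i). For small $c$ they give
\begin{equation}\label{inside}
d(x,R)\le C\sqrt\epsilon+o(h)\le r,\qquad \|e(x)\|\le C\sqrt\epsilon<r,
\end{equation}
where the second bound holds in every frame with $x\in\Cyl_p(4r)$. In particular, $x\in\Cyl_p(r)$ for some $p\in R$. Moreover, the set $\wh S_{\epsilon,\tau}=\{x:d(x,R)\le r,\ \wh\eta_\tau(x)\ge-\epsilon\}$ is closed.

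(i) These inclusions and Lemma~\ref{field}(a) show that $\wh R_\tau=\mathcal Z_\tau$, which does not depend on $\epsilon$. For $\tau=0$, the fields $\wh v$ and $\wh\xi$ have the same zeros in the cylinders, by Lemma~\ref{field}(b). Since $\wh R=\wh S_{0,0}$ is covered by the cylinders, $\wh R_0=\wh R$. In each $\Cyl_p(4r)$, the sets $\wh R_\tau$ and $\wh R$ are the graphs of $\phi_\tau$ and $\phi_0$. Hence $d_H(\wh R_\tau,\wh R)\le C\tau^2/r$. Finally, \eqref{errorbound} gives $d(x,R)\le C\delta_n$ on $\wh R$. For $p\in R$, taking $\tau=0$, we have $d(p,\wh R)\le\|e(p)\|\le C\|\wh\xi(p)\|\le C\delta_n$.

(ii) This follows from Theorem~\ref{local}(ii) and \eqref{inside}.

(iii) Since $\wh S_{\epsilon,\tau}$ is closed, it contains $\partial S$, and (ii) gives $\wh\Phi(\partial S)\subset\wh R_\tau$. Now let $z\in\wh R_\tau$. Choose $p$ with $z\in\Cyl_p(r)$, and take $\Gamma$ from Theorem~\ref{local}(iii). It contains $z\in S$. It also contains a point with $\|e\|=r$, which lies outside $S$ by \eqref{inside}. Being connected, $\Gamma$ meets $\partial S$. Since $\wh\Phi=z$ on $\Gamma$, we conclude that $z\in\wh\Phi(\partial S)$.
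\end{proof}

\noindent\textbf{Proof of Theorem~\ref{data}.}
The idea is as follows. A sequence started at distance of order $r_n^*$ from the ridge jumps over many bandwidths in its first step, and it never comes back. Observations near its starting point therefore affect only this first step. This yields many conditionally independent attempts to reach a given part of the ridge. The dependence within one attempt is handled by the second moment method.

Take $\bar a=a$, and fix $\theta\le\theta_0$ small enough for the steps below. The constants that multiply $\theta$ come from Section~\ref{localsec} and do not depend on $\theta$. Until the last part of the proof, put $r=c_1r_n^*$. Since $s\ge4$, the bandwidth conditions imply that $hb_4$ and $h^2b_5$ are $o((\log n)^{-4})$. Hence
\begin{equation}\label{separation}
h(\log n)^2=o(r),\qquad 1/n\le\rho_n=o(r).
\end{equation}
The density is positive on $R$, because its Hessian is positive semidefinite at any of its zeros. Decreasing $c_1$ if necessary, we may assume that $f$ is bounded away from zero on the union of the cylinders.

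We first truncate the kernel. Let $\chi$ be a smooth function equal to one on the ball of radius $1/2$ and to zero outside the unit ball. Put $\zeta=C_1h\log n$, and define $\wt f$ like $\wh f$, with kernel $K(t)\chi(ht/\zeta)$. A tilde will indicate $g=\wt f$. By (K$'$), we can choose $C_1$ so that $|\wt f-\wh f|_5\le n^{-4}$ for every sample. We use three properties.
\begin{enumerate}[(T1)]
\item The value $\wt G(x)$ depends only on the observations within distance $\zeta+\tau<2\zeta$ of $x$.
\item If a sample differs in at most two observations from a sample in $E_n$, then $\wt f\in\mathcal G_n$. Indeed, altering two observations changes $\wt f$ by $O(1/(nh^{d+j}))=o(h^{6-j})$ in the norm $|\cdot|_j$, for $j\le5$.
\item For $g,g'\in\mathcal G_n$, we have $\|v^g-v^{g'}\|\le Ch^{-1}|g-g'|_4$ on each $\Cyl_p(4r)$. Indeed, $\nabla\eta^g$ is a smooth function of the derivatives of $g$ up to order three. The Hessian $\nabla^2\eta^g$ is affine in the fourth derivatives, with coefficients of the same kind. Both therefore change by at most $Cb_4|g-g'|_4$, and $b_4\le2/h$. Smoothing preserves this bound, and Lemma~\ref{field}(a) provides the eigenvalue gap needed for the projection.
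\end{enumerate}

In the next two facts, $p\in R$ is fixed and is taken as the origin. The bounds are uniform in $p$.

\begin{fact}\label{truncation}
On $E_n$, we have $\|P\wh\Phi(x)-P\wt\Phi(x)\|\le\rho_n$ for all $x\in\Cyl(2r)$.
\end{fact}

\begin{proof}
By \eqref{drift}, the points $x_\ell=\wh G^\ell(x)$ and their limit $z=\wh\Phi(x)$ lie in $\Cyl(5r/2)$. By (T3), $\|\wt G(x_\ell)-x_{\ell+1}\|\le n^{-3}$. The map $P\wt\Phi$ is $2$-Lipschitz on $\Cyl(3r)$ by Theorem~\ref{local}(iv), and it takes the same value at $x_\ell$ and $\wt G(x_\ell)$. Summing over $\ell<n$ gives $\|P\wt\Phi(x)-P\wt\Phi(x_n)\|\le2n^{-2}$. Next, $\|x_n-z\|\le n^{-2}$ by \eqref{contract}. Finally, $\wh v(z)=0$, so $\|\wt\Phi(z)-z\|\le C\|\wt v(z)\|\le n^{-2}$. Thus $\|P\wt\Phi(x)-Pz\|\le5n^{-2}\le\rho_n$.
\end{proof}

\begin{fact}\label{hit}
There is $C_2\ge1$ such that, with $\rho=C_2\rho_n$, every $u_0\in T$ with $\|u_0\|\le r/4$ satisfies
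\[
\PP\Big(E_n\cap\big\{\text{no }X_i\in\Cyl(2r)\text{ has }\|P\wt\Phi(X_i)-u_0\|\le\rho\big\}\Big)\le4n^{-B-2}.
\]
\end{fact}

\begin{proof}
\emph{Step 1: slabs.} Below, $u$ ranges over $T$ and $y$ over $N$. Put $\gamma=c_0a/5$, which is at most $1/10$, and fix a unit vector $\nu\in N$. In the ball $\{y:\|y-r\nu\|\le\gamma r\}$, choose points $y_1,\dots,y_q$ that are more than $6\zeta$ apart, with $q\asymp(r/\zeta)^m$. Define
\begin{align*}
U_j&=\{u+y:\|u\|\le r,\ \|y-y_j\|\le3\zeta\},\\
V_j&=\{u+y:\|u\|\le r/2,\ \|y-y_j\|\le\zeta\},\\
\mathcal I&=\{u+y:\|u\|\le r,\ \|y\|\le(1-2\gamma)r\}.
\end{align*}
Recall that $\zeta=o(r)$. The slabs $U_j$ are disjoint subsets of $\Cyl(2r)$. Each $U_j$ contains the $2\zeta$-neighborhood of $V_j$ and is more than $2\zeta$ away from $\mathcal I$.

Let $g\in\mathcal G_n$, $x\in V_j$ and $\ell\ge1$. By \eqref{drift}, the point $x_\ell=(G^g)^\ell(x)$ satisfies $\|Px_\ell\|\le r/2+C\theta r$ and $\|Qx_\ell\|\le(1-5\gamma)(1+2\gamma)r+C\theta r$. For small $\theta$, therefore,
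\begin{equation}\label{jump}
(G^g)^\ell(V_j)\subset\mathcal I\qquad\text{for all }\ell\ge1.
\end{equation}

\emph{Step 2: conditioning.} Let $\mathcal F$ be generated by the index sets $\{i:X_i\in U_j\}$, $j\le q$, and by the observations outside $\bigcup_jU_j$. Let $n_j$ be the number of observations in $U_j$, and let $\mathbf X_j\in U_j^{n_j}$ list them in the order of their indices. Given $\mathcal F$, all coordinates of $\mathbf X_1,\dots,\mathbf X_q$ are independent. Those of $\mathbf X_j$ have a density on $U_j$ that lies between two constant multiples of $r^{-k}\zeta^{-m}$.

By Markov's inequality, the Chernoff bound and $nh^d/\log n\to\infty$, we have
\begin{equation}\label{goodF}
\PP(E_n\mid\mathcal F)\ge\tfrac12,\qquad n_j\ge c\,nr^k\zeta^m\quad(j\le q),
\end{equation}
outside an event of probability at most $3n^{-B-2}$. Fix a value of the conditioning variables for which \eqref{goodF} holds. From now on, probabilities are conditional on this value.

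The set $E_n$ is closed in $(\R^d)^n$. So the configurations in $\prod_jU_j^{n_j}$ that complete the sample to an element of $E_n$ form a nonempty compact set $\mathcal E$. Let $\mathcal E_j$ be its projection onto the $j$th factor. Then $\PP(\mathbf X_j\in\mathcal E_j)\ge1/2$.

Choose one element of $\mathcal E$, let $g^*$ be its truncated estimator, and put $\Psi=P\Phi^{g^*}$. This is now a nonrandom map on $\Cyl(3r)$. By (T1), $\wt G=G^{g^*}$ on $\mathcal I$ for every configuration in $\mathcal E$. Together with \eqref{jump}, this shows that on $E_n$
\begin{equation}\label{factor}
P\wt\Phi(x)=\Psi(\wt G(x)),\qquad x\in V_j .
\end{equation}

\emph{Step 3: the first step of the iteration.} Fix $j$. By (T1), the restriction of $\wt G$ to $V_j$ depends only on the configuration $\bx\in U_j^{n_j}$. Denote it by $G_\bx$.

Suppose that $\bx$ and $\bx'$ arise from one element of $\mathcal E_j$ by altering the same one or two coordinates. Extend that element to an element of $\mathcal E$, and make the same alterations there. The two resulting truncated estimators belong to $\mathcal G_n$ by (T2). Their distance in $|\cdot|_4$ is at most $C\|\bx-\bx'\|/(nh^{d+5})$. Hence (T3) gives
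\[
\sup_{V_j}\|G_\bx-G_{\bx'}\|\le\frac{C}{nh^{d+6}}\|\bx-\bx'\|\le\theta\|\bx-\bx'\| .
\]
By Lemma~\ref{field}(d), $\nabla G_\bx=I-aA+O(\theta)$, and we have $P(I-aA)=P$. Using \eqref{drift} and Theorem~\ref{local}(iv), we obtain for $x,x'\in V_j$
\begin{align}
\Psi(G_\bx(x))&=Px+O(\theta r),\label{near0}\\
\Psi(G_\bx(x))-\Psi(G_{\bx'}(x'))&=P(x-x')+O\big(\theta\|x-x'\|+\theta\|\bx-\bx'\|\big).\label{near1}
\end{align}

\emph{Step 4: two moments.} Write $x^{(i)}$ for the $i$th coordinate of $\bx$. For $i\le n_j$, let $H_i$ be the event that $\bx=\mathbf X_j$ agrees with some element of $\mathcal E_j$ outside coordinate $i$, and that
\[
x^{(i)}\in V_j,\qquad \|\Psi(G_\bx(x^{(i)}))-u_0\|\le\rho .
\]

To bound $\PP(H_i)$ from below, condition on the coordinates other than $i$. With probability at least $1/2$, they agree with those of an element of $\mathcal E_j$. In that case fix $y$ with $\|y-y_j\|\le\zeta$, set $x^{(i)}=u+y$, and consider
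\[
F(u)=\Psi(G_\bx(u+y)),\qquad \|u\|\le r/2 .
\]
Note that $\bx$ also varies with $u$. By \eqref{near0} and \eqref{near1}, for small $\theta$ the map $F(u)-u$ is bounded by $r/8$ and is $\frac12$-Lipschitz. So $u\mapsto u_0+u-F(u)$ is a contraction of the ball of radius $3r/8$. Its fixed point $u^*$ satisfies $F(u^*)=u_0$. Since $\rho=o(r)$, the event $H_i$ occurs whenever $\|u-u^*\|\le\rho/2$. Integrating over $y$ gives
\begin{equation}\label{first}
\PP(H_i)\ge c(\rho/r)^k .
\end{equation}

For $i\ne i'$, condition on the coordinates other than $i$ and $i'$. The event $H_i\cap H_{i'}$ is impossible unless they agree with those of an element of $\mathcal E_j$. In that case write $x^{(i)}=u+y$ and $x^{(i')}=u'+y'$ for points of $V_j$, and fix $y$ and $y'$. By \eqref{near1}, the map
\[
(u,u')\mapsto\big(\Psi(G_\bx(u+y)),\ \Psi(G_\bx(u'+y'))\big)
\]
differs from the identity by a $\frac12$-Lipschitz map. The set of $(u,u')$ for which both events occur thus has diameter at most $C\rho$. Integrating over $y$ and $y'$ gives
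\begin{equation}\label{second}
\PP(H_i\cap H_{i'})\le C(\rho/r)^{2k}.
\end{equation}

Let $Y_j=\sum_i\mathbf 1_{H_i}$. By \eqref{goodF}, \eqref{first} and \eqref{second}, we have $\EE Y_j\ge c\,n\zeta^m\rho^k$ and $\EE Y_j^2\le\EE Y_j+C(\EE Y_j)^2$. Therefore
\[
\PP(Y_j>0)\ge\frac{(\EE Y_j)^2}{\EE Y_j^2}\ge c\min\{1,\,n\zeta^m\rho^k\},
\]
with $c$ independent of $C_2$.

\emph{Step 5: independence.} Each $Y_j$ is a function of $\mathbf X_j$ alone. Hence
\[
\PP(Y_1=\dots=Y_q=0)\le\exp\big(-c\min\{(r/\zeta)^m,\ nr^m\rho^k\}\big).
\]
By \eqref{separation}, $(r/\zeta)^m/\log n\to\infty$. Also, $nr^m\rho^k=c_1^mC_2^k\log n$. For large $C_2$, the probability is thus at most $n^{-B-2}$. If $E_n$ occurs and some $Y_j$ is positive, then \eqref{factor} provides an observation $X_i\in V_j$ with $\|P\wt\Phi(X_i)-u_0\|\le\rho$. Adding the probability that \eqref{goodF} fails proves the fact.
\end{proof}

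\begin{proof}[Completion of the proof of Theorem~\ref{data}]
Choose a nonrandom $r/8$-net of $R$ with $O(r^{-d})$ points. For each of its points $p$, choose a $\rho$-net of $\{u_0\in T:\|u_0\|\le r/4\}$ with $O((r/\rho)^k)$ points. There are $O(n/\log n)$ pairs $(p,u_0)$. By Fact~\ref{hit}, with probability at least $1-n^{-B}$, the event $E_n$ occurs and every pair has an observation as described there. We work on this event.

Let $z\in\wh R_\tau$. Then $\|\wh\xi(z)\|\le C\tau$, so $d(z,R)=O(h)=o(r)$ by \eqref{errorbound}. Hence some pair satisfies $\|z-p\|\le r/4$ and $\|P(z-p)-u_0\|\le\rho$. By Fact~\ref{truncation}, its observation $X_i\in\Cyl_p(2r)$ satisfies $\|P(\wh\Phi(X_i)-z)\|\le3\rho$. Both $z$ and $\wh\Phi(X_i)$ lie on the Lipschitz graph of Theorem~\ref{local}(i). Therefore
\begin{equation}\label{cover}
\|\wh\Phi(X_i)-z\|\le6\rho .
\end{equation}

It remains to account for stopping and post-processing. We now use the larger radius $r'=c_1r_n\ge r$, as in the proof of Theorem~\ref{exact}. We may assume that \eqref{window} forces $\tol\le\min(r',1/2)$.

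Consider a sequence started in some $\Cyl_p(3r')$. By \eqref{contract}, it stops within $C\log(1/\tol)$ steps. At its final point $x_\ell$,
\[
\|x_\ell-\wh\Phi(x_0)\|\le C\|e(x_{\ell-1})\|\le C\|\wh v(x_{\ell-1})\|\le C\tol .
\]
By \eqref{level}, it follows that $-\wh\eta_\tau(x_\ell)\le C(\tau+\tol)^2$. The final point is thus retained for every $\epsilon$ in \eqref{window}, if the constant there is large enough. With \eqref{cover}, every point of $\wh R_\tau$ is within $C(\rho_n+\tol)$ of $\mathcal O_n$.

Conversely, let $x_\ell$ be the final point of any sequence, and suppose that it is retained for some $\epsilon$ in \eqref{window}. By \eqref{inside}, $x_\ell\in\Cyl_p(r')$ for some $p$, and so $x_{\ell-1}\in\Cyl_p(2r')$. The previous paragraph applies to the sequence started at $x_{\ell-1}$. It shows that $d(x_\ell,\wh R_\tau)\le C\tol$, and that $x_\ell$ is retained for every $\epsilon$ in \eqref{window}.

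Hence $\mathcal O_n$ does not depend on $\epsilon$, and $d_H(\mathcal O_n,\wh R_\tau)\le C(\rho_n+\tol)$. Theorem~\ref{exact}(i) finishes the proof.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{rates}]
In (i) we have $r_n\asymp r_n^*\asymp1$, which gives the upper bound. By Theorem~\ref{local}(i), an orthogonal projection of $\wh R$ contains a $k$-dimensional ball whose radius is bounded away from zero. Covering this ball by $n$ balls requires radius at least $cn^{-1/k}$, by comparison of volumes.

In (ii) we have $r_n\asymp1$, $r_n^*\asymp h^{1/2}$ and $\delta_n\asymp h^2$. Therefore $\rho_n\asymp h^{(d+k+16)/(2k)}=O(h^2)$. Since $\tau\le h$, the claim follows from Theorems~\ref{data} and~\ref{exact}(i).
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{field}]
(a) Write $J=\nabla\xi$. On $\Cyl(5r)$ we have $\xi(x)=J_0x+O(\theta r)=O(r)$. Hence
\[
\nabla\eta=-J^\top\xi=-Ax+O(\theta r),\qquad \nabla^2\eta=-J^\top J-\sum_i\xi_i\nabla^2\xi_i=-A+O(\theta).
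\]
As $L$ is even and $\tau\le r$, the same estimates hold for $\eta_\tau$ on $\Cyl(4r)$. The matrix $-A$ has a gap of at least $\lambda_*$ after its $k$th eigenvalue, and the projection onto its last $m$ eigenvectors is $Q$. This proves (a).

(b) For $\|t\|\le1$,
\[
J(x+\tau t)=J(x)+O(\theta\tau/r),\qquad \xi(x+\tau t)=\xi(x)+\tau J(x)t+O(\theta\tau^2/r).
\]
Insert these in $w(x)=-\int L(t)J(x+\tau t)^\top\xi(x+\tau t)\,dt$. The term $\tau J(x)^\top J(x)t$ integrates to zero, so
\[
w=-J_0^\top\xi+O(\theta\|\xi\|+\tau^2/r).
\]
The same expansion holds for $v=\Pi w$, because $QJ_0^\top=J_0^\top$. Since $\xi=\Pi^g\xi$, we also have $\|J_0^\top\xi\|\ge\sqrt{\lambda_*}\,\|\Pi_0\xi\|\ge\sqrt{\lambda_*}(1-\theta)\|\xi\|$. This proves (b). In particular,
\begin{equation}\label{wz}
\|w(z)\|\le C\tau^2/r\le C\tau,\qquad z\in Z.
\end{equation}

(c) Since $\Pi(z)w(z)=0$,
\[
v(x)=\Pi(x)\big(w(x)-w(z)\big)+\big(\Pi(x)-\Pi(z)\big)w(z).
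\]
The first term is $-A(x-z)+O(\theta\|x-z\|)$ by (a). If $\tau=0$, the second term vanishes by \eqref{wz}. If $\tau>0$, then $\nabla^2\eta_\tau+A$ is the convolution of $\nabla^2\eta+A=O(\theta)$ with $\tau^{-d}L(\cdot/\tau)$. Differentiating the kernel gives $\nabla^3\eta_\tau=O(\theta/\tau)$. So $\Pi$ is $C\theta/\tau$-Lipschitz, and the second term is $O(\theta\|x-z\|)$ by \eqref{wz}.

(d) Under strong regularity, $\nabla^3\eta=O(\theta/r)$ on $\Cyl(5r)$. Hence $\nabla^2w$ and $\nabla\Pi$ are $O(\theta/r)$. We have $\nabla v=\Pi\nabla w+(\nabla\Pi)w$. The first term is $-A+O(\theta)$ and is $C\theta/r$-Lipschitz. The second term is $O(\theta)$, because $w=O(r)$. Its increment from $z$ to $x$ is
\[
\nabla\Pi(x)\big(w(x)-w(z)\big)+\big(\nabla\Pi(x)-\nabla\Pi(z)\big)w(z).
\]
The first summand is $O(\theta\|x-z\|/r)$, and the second vanishes if $\tau=0$. If $\tau>0$, differentiating the kernel once gives $\nabla^4\eta_\tau=O(\theta/(r\tau))$. Thus $\nabla^2\Pi=O(\theta/(r\tau))$, and the second summand is also $O(\theta\|x-z\|/r)$ by \eqref{wz}.
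\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{local}]
(i) Fix $u\in T$ with $\|u\|\le4r$, and let $A^{-1}$ denote the inverse of $A$ on $N$. By Lemma~\ref{field}(a), the continuous map $y\mapsto y+A^{-1}Qv(u+y)$ sends the ball of radius $4r$ in $N$ into the ball of radius $C\theta r$. By Brouwer's theorem it has a fixed point, at which $Qv=0$. There $v=(\Pi-Q)v$, and $\|\Pi-Q\|<1$ forces $v=0$.

For $z,z'\in Z$, Lemma~\ref{field}(c) gives $\|A(z-z')\|\le C\theta\|z-z'\|$, and so $\|Q(z-z')\|\le C\theta\|P(z-z')\|$. Thus $Z$ is the graph of a function $\phi_\tau$ with the stated size and Lipschitz constant. Taking $z=Px+\phi_\tau(Px)$ in Lemma~\ref{field}(c), we obtain
\begin{equation}\label{ve}
v(x)=-Ae(x)+O(\theta\|e(x)\|).
\end{equation}
Since $e(x)\in N$, the norms of $v$ and $e$ are comparable.

Finally, let $z=u+\phi_\tau(u)$. Its residual for the unsmoothed field is $\phi_\tau(u)-\phi_0(u)$. Applying Lemma~\ref{field}(b) first without smoothing and then with it, we see that this residual has norm at most $C\|\xi(z)\|\le C\tau^2/r$.

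(ii) The definition of $c_0$ ensures that
\begin{equation}\label{spectrum}
|1-a\lambda|\le1-2c_0a\qquad\text{for }\lambda\in[\lambda_*,\Lambda],\ 0<a\le\bar a .
\end{equation}
We argue by induction. Suppose that $x_0,\dots,x_\ell\in\Cyl(4r)$, and that $\|e(x_{j+1})\|\le(1-c_0a)\|e(x_j)\|$ for $j<\ell$. By \eqref{ve}, $P(x_{j+1}-x_j)=O(a\theta\|e(x_j)\|)$ for $j\le\ell$. Summing the geometric series gives $\|P(x_{\ell+1}-x)\|\le C\theta\|e(x)\|\le r$. So $e(x_{\ell+1})$ is defined, and
\begin{align*}
e(x_{\ell+1})&=e(x_\ell)+aQv(x_\ell)-\big(\phi_\tau(Px_{\ell+1})-\phi_\tau(Px_\ell)\big)\\
&=(I-aA)e(x_\ell)+O(a\theta\|e(x_\ell)\|).
\end{align*}
By \eqref{spectrum}, its norm is at most $(1-c_0a)\|e(x_\ell)\|$ when $\theta_0$ is small. Since $\|\phi_\tau\|\le C\theta r$, we get $\|Qx_{\ell+1}\|\le(1-c_0a)^{\ell+1}\|Qx\|+C\theta r\le4r$. This closes the induction.

Moreover,
\[
\sum_{j\ge\ell}\|x_{j+1}-x_j\|\le Ca\sum_{j\ge\ell}\|e(x_j)\|\le C\|e(x_\ell)\| .
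\]
Hence the continuous maps $G^\ell$ converge uniformly on $\Cyl(3r)$. Their limit $\Phi$ is continuous and satisfies $e(\Phi(x))=0$.

(iii) Let $u_0=Pz$, let $\mathcal B=\{u\in T:\|u-u_0\|\le r\}$, and fix a unit vector $\nu\in N$. For $(t,u)\in[0,1]\times\mathcal B$, put
\[
x(t,u)=u+\phi_\tau(u)+tr\nu,\qquad F(t,u)=u_0+u-P\Phi(x(t,u)).
\]
Then $x(t,u)\in\Cyl(3r)$ and $e(x(t,u))=tr\nu$. By \eqref{drift}, $\|F(t,u)-u_0\|\le C\theta tr\le r$. So Theorem~\ref{browderthm} applies to $F$. Let $\Gamma$ be the image under $x(\cdot,\cdot)$ of the connected set that it provides.

The equation $F(t,u)=u$ means that $P\Phi(x(t,u))=u_0$. As $Z$ is a graph over $T$, this gives $\Phi=z$ on $\Gamma$. The only fixed point for $t=0$ is $u_0$, so $z\in\Gamma$. A fixed point for $t=1$ gives a point of $\Gamma$ with $\|e\|=r$.

(iv) Fix $x\in\Cyl(3r)$. Let $z=\Phi(x)$ and $M=I+a\nabla v(z)$, and let $W$ be the range of $\Pi(z)$. Differentiating $v=\Pi v$ at $z$ shows that $\nabla v(z)$ maps into $W$. In particular, $MW\subset W$. For $y\in W$ we have $\|Py\|\le C\theta\|y\|$, and hence
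\[
My=\big(I-a(A+\lambda_*P)\big)y+O(a\theta\|y\|).
\]
By \eqref{spectrum}, $\|My\|\le(1-c_0a)\|y\|$ on $W$. It follows that $M^\ell-I=a\sum_{j<\ell}M^j\nabla v(z)$ has norm at most $C$ and maps into $W$. Thus, uniformly in $\ell$,
\[
\|M^\ell\|\le C,\qquad PM^\ell=P+O(\theta).
\]

By the chain rule, $\nabla G^\ell(x)=(M+\Delta_{\ell-1})\cdots(M+\Delta_0)$, where $\Delta_j=a(\nabla v(x_j)-\nabla v(z))$. Lemma~\ref{field}(d) and \eqref{contract} give $\sum_j\|\Delta_j\|\le C\theta$. Expanding the product and bounding each power of $M$ by $C$, we get
\[
\|\nabla G^\ell(x)-M^\ell\|\le C\Big(\prod_j(1+C\|\Delta_j\|)-1\Big)=O(\theta).
\]
So $P\nabla G^\ell=P+O(\theta)$ on the convex set $\Cyl(3r)$, uniformly in $\ell$. Integrate along the segment from $x'$ to $x$, and let $\ell\to\infty$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{population}]
(i) For a small constant $r$, the function $f$ is $(\theta_0,r)$-regular in the frame at every $p\in R$. The cylinders $\Cyl_p(5r)$ lie in $D$, and $\lambda^f_{k+1}<0$ on them. Inequalities \eqref{level} and \eqref{errorbound} hold for $g=f$. The proof of Theorem~\ref{exact} does not use strong regularity, so it applies with $f$ in place of $\wh f$.

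(ii) Let $\lambda_*$ and $\Lambda$ now be the extreme nonzero eigenvalues of $\nabla\xi^f(p)^\top\nabla\xi^f(p)$. As in the proof of Lemma~\ref{geometry}, $\Pi_0=\Pi^f(p)$. For small $r$, the function $f$ is therefore $(\theta_0,r)$-regular in the frame at $p$, with $\Cyl_p(5r)\subset D$ and $\lambda^f_{k+1}<0$ there.

Let $z\in R\cap\Cyl_p(r)$. The set $\Gamma$ of Theorem~\ref{local}(iii) contains $z\in S^f_{\epsilon,0}$. It also contains a point with $\|e\|=r$, at which $\|\xi^f\|\ge cr$ by Theorem~\ref{local}(i) and Lemma~\ref{field}(b). If $\epsilon<c^2r^2/2$, this point lies outside $S^f_{\epsilon,0}$. Hence $\Gamma$ meets $\partial S^f_{\epsilon,0}$, and the sequence started at such a point converges to $z$.
\end{proof}

\end{document}
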